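# Permanent collusion between independent UCB learners, with application to Bertrand pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing sellers who each run the UCB algorithm have been observed to charge prices above the competitive level. The existing proofs rely on exact synchronization, which independent noise destroys. They leave open whether noise eventually restores competition.

We prove that it need not. We give an open set of dominance-solvable Bertrand duopolies in which, for every noise level and every exploration constant, two anytime UCB learners collude forever with positive probability. The set contains games where the equilibrium profit is an arbitrarily small fraction of the monopoly profit, while the learners retain a fraction arbitrarily close to one.

## Introduction

Online sellers commonly delegate price experiments to bandit algorithms. Such an algorithm treats each price as an arm, sees only its own profit, and ignores its competitors. When several sellers do this at once, prices can settle well above their equilibrium level, although nobody communicates or observes a rival's price [10]. Whether this is a transient of learning or a possible long-run outcome matters both for competition policy and for the theory of learning in games.

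The evidence available for UCB has two limitations. First, the proofs assume noiseless profits [8, 10]. Two learners then experiment in the same rounds, so neither discovers the gain from undercutting alone. Second, the evidence with noise comes from simulations. These cannot decide the long-run question, because UCB retries every price infinitely often, at increasingly distant times.

We remove both limitations. The argument shows that high prices survive the loss of synchronization, because the learners recover from price wars with a probability that tends to one fast enough.

### Competition vs Collusion in the Bertrand game

*Framework.* Two sellers choose among $K\ge3$ prices, labelled $1,\dots,K$ in increasing order. Serving the whole market at price $a$ yields profit $\pi_a$, where $0<\pi_1<\dots<\pi_K$. The cheaper seller takes the market and ties split it. The mean profit of price $a$ against price $b$ is therefore
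$$u(a,b)=\pi_a\mathbf 1\{a<b\}+\tfrac12\pi_a\mathbf 1\{a=b\}.$$
In round $t$, seller $i$ plays $A^i_t$ and observes only $X^i_t=u(A^i_t,A^j_t)+Z^i_t$, where $j$ is the other seller. The $Z^i_t$ are $\mathcal N(0,\sigma^2)$, independent across sellers and rounds.

*Objective.* We ask whether, for $\sigma>0$, the average profits of two UCB sellers must converge to the equilibrium profit when the game is dominance solvable. We call collusion *permanent* if the lower limit of each seller's average profit exceeds the equilibrium profit.

### Literature review

*Collusion between bandit learners.* The closest results are the following.

– Hansen, Misra and Pai [10] simulate UCB sellers. They find competitive prices under strong noise and higher prices under weak noise. Their theorem concerns two prices and no noise.

– Douglas, Provost and Sundararajan [8] prove collusion for symmetric deterministic bandit learners in the noiseless prisoner's dilemma.

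*Convergence to competition.* Bichler, Durmann and Oberlechner [5] prove convergence to equilibrium for mean-based learners in Bertrand games, and report symmetric UCB as an exception in their experiments. Nisan and Zerah [13] rule out collusion for learners that avoid dominated actions. To our knowledge, no published result decides the question for UCB with independent noise.

*Other learning rules.* Collusion has been observed for Q-learning [1, 6] and studied through fluid limits [3]. The idea that two dissatisfied players can switch together to cooperation appears in aspiration learning [12] and in [3]. Self-play Q-learners with memory can provably cooperate [4]. Our learners have no memory of the opponent and no constant step size.

*Pathwise analysis of UCB.* When the exploration bonus dominates the estimation error, comparing indices gives deterministic relations between numbers of plays. Degenne, Nedelec, Calauzènes and Perchet [7] use this technique to bound a stopping time; see also [11]. We use it in Appendix B.

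## 1 Permanent Collusion under Independent Noise

Let $N_a(t)$ be the number of times a seller has played $a$ before round $t$, and let $\hat\mu_a(t)$ be the average profit observed in those rounds. Each seller runs the following algorithm [2] on its own data.

> **Algorithm 1: UCB.** Input: $c>0$.
> 1. In rounds $1,\dots,K$, play prices $1,\dots,K$.
> 2. In round $t>K$, play the price maximizing $I_a(t)=\hat\mu_a(t)+\sqrt{c\log t/N_a(t)}$.

We first recall the competitive benchmark. All proofs are in the appendix.

**Proposition 1.** *If $\pi_{a-1}>\pi_a/2$ for all $a\ge2$, only price $1$ survives iterated elimination of strictly dominated strategies. The unique equilibrium profit is $\pi_1/2$.*

The mechanism behind the noiseless results is not available to us.

**Proposition 2.** *If $\sigma>0$, then almost surely $A^1_t\ne A^2_t$ infinitely often.*

Call the three highest prices $F<M<H$, and write $f<m<h$ for the corresponding values of $\pi$. Let $R=h/2$ be a seller's share of the monopoly profit. We assume
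$$m/2<f<R<m,\tag{1}$$
$$mR(R-f)(2R-m)<f(m-R)(2f-m)^2.\tag{2}$$
Condition (1) says that $M$ is the only profitable deviation from $(H,H)$, and that $F$ is a profitable deviation from $(M,M)$. Condition (2) holds when $R$ is close enough to $f$.

Let $\mathcal S(t_0)$ be the event that $A^1_t=A^2_t$ and $|Z^1_t|,|Z^2_t|<1/t_0$ for all $t<t_0$.

**Theorem 3.** *Assume (1) and (2). For every $c>0$ and $\sigma>0$, with positive probability,*
$$\liminf_{n\to\infty}\frac1n\sum_{t\le n}X^i_t\ge f\quad(i=1,2),\qquad
\liminf_{n\to\infty}\frac1n\sum_{t\le n}\mathbf 1\{A^1_t=A^2_t=H\}\ge\theta:=\frac{2f-m}{h-m}.$$
*More precisely, $\mathcal S(t_0)$ has positive probability, and the conditional probability of these inequalities given $\mathcal S(t_0)$ tends to $1$ as $t_0\to\infty$.*

For example, take unit demand, zero cost and the price grid $\{2,3,4,6,9,13\}$. Condition (2) reads $117<135$. The equilibrium profit is $1$ and the monopoly share is $6.5$. On the event of Theorem 3, each learner earns at least $6$ in the long run. Both charge the strictly dominated price $13$ in at least three quarters of the rounds.

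The theorem places no condition on the prices below $F$, so the gap can be made extreme.

**Corollary 4.** *For every $\gamma>0$ there is a dominance-solvable Bertrand game with equilibrium profit at most $\gamma R$ such that, for all $c,\sigma>0$, with positive probability both sellers have long-run average profit at least $(1-\gamma)R$ and $(H,H)$ has long-run frequency at least $1-\gamma$.*

### 1.1 Why does undercutting not unravel high prices? A proof sketch

Suppose that seller 1 leaves $(H,H)$ for $M$. Seller 2 then earns nothing at $H$. Its index for $H$ falls to about $f$, and it moves to $F$. Now seller 1 earns nothing, and eventually it starts trying $H$ again.

The price $F$ pays exactly $f$ against both $M$ and $H$. Its index is therefore $f$ plus a bonus that shrinks with use and dominates the noise. This index keeps falling below that of $H$, so seller 2 also keeps trying $H$. If both sellers try $H$ together while their indices for $H$ are below $R$, both indices drift upwards. With constant probability the sellers then stay at $H$ for a long time.

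The danger is a *clash*, a round in which both sellers price at or below $F$. Enough clashes would push the index of $F$ under $f$. That index would then rise with use, and the retries would stop. We show that the total loss from clashes stays below the exploration bonus forever. The failure probabilities of successive wars are summable, which gives the theorem.

## 2 Conclusion

Independent noise does not force UCB sellers towards equilibrium, even in a symmetric dominance-solvable Bertrand duopoly. Any general convergence theorem covering these games must therefore exclude UCB.

The result has three limits. The unconditional probability supplied by the proof is positive but very small. Condition (1) requires a grid that is coarse near its top. The argument also uses that the cheaper seller's profit does not depend on the rival's price. Fine grids and differentiated products are not covered.

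## References

[1] J. Asker, C. Fershtman, A. Pakes. The impact of artificial intelligence design on pricing. *Journal of Economics & Management Strategy*, 2024.

[2] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[3] M. Banchio, G. Mantegazza. Artificial intelligence and spontaneous collusion. Preprint, 2023.

[4] Q. Bertrand, J. Duque, E. Calvano, G. Gidel. Self-play Q-learners can provably collude in the iterated prisoner's dilemma. *ICML*, 2025.

[5] M. Bichler, J. Durmann, M. Oberlechner. Online optimization algorithms in repeated price competition: equilibrium learning and algorithmic collusion. Preprint, 2024.

[6] E. Calvano, G. Calzolari, V. Denicolò, S. Pastorello. Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review*, 2020.

[7] R. Degenne, T. Nedelec, C. Calauzènes, V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. *AISTATS*, 2019.

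[8] C. Douglas, F. Provost, A. Sundararajan. Naive algorithmic collusion: when do bandit learners cooperate and when do they compete? Preprint, 2024.

[9] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[10] K. Hansen, K. Misra, M. Pai. Algorithmic collusion: supra-competitive prices via independent algorithms. *Marketing Science*, 2021.

[11] A. Kalvit, A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021.

[12] R. Karandikar, D. Mookherjee, D. Ray, F. Vega-Redondo. Evolving aspirations and cooperation. *Journal of Economic Theory*, 1998.

[13] N. Nisan, E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.

## A Concentration Inequalities

Constants $C\ge1$ depend only on the game, $c$ and $\sigma$, and may change from line to line. We take $t_0$ large. The symbol $o(1)$ denotes a quantity tending to zero as $t_0\to\infty$, uniformly over the rounds and histories considered, and $o(x)$ means $o(1)\,x$. Seller superscripts are dropped when there is no ambiguity.

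The history before a round determines the prices of that round. Given the history before a stopping time, future noises are independent $\mathcal N(0,\sigma^2)$ variables. This holds whether we list them by round, or by price and order of use.

Put $L_t=\log t$ and $b_a(t)=\sqrt{cL_t/N_a(t)}$. Let $\xi_a(n)$ be the sum of a seller's first $n$ noises at price $a$. We say that (N) holds at round $t$ if, for both sellers, all $a$ and all $0\le n<n'\le N_a(t)$,
$$|\xi_a(n')|\le\sqrt{n'}\,\log L_t,\qquad|\xi_a(n')-\xi_a(n)|\le\sqrt{n'-n}\;L_t.\tag{N}$$

**Lemma 5.** *Almost surely (N) holds for all large $t$. Given any history in $\mathcal S(t_0)$, it holds for all $t\ge\sqrt{t_0}/2$ with probability $1-o(1)$.*

*Proof.* Consider $t\in[2^k,2^{k+1})$. The Gaussian maximal inequality, applied to each dyadic range of $n'$, shows that the first bound fails with probability at most $Ck\,e^{-(\log k)^2/C}$. By a union bound, the second fails with probability at most $C4^ke^{-k^2/C}$. Both series converge. They still converge if the bounds in (N) are halved, which leaves room for the noises before $t_0$, whose sums are at most $1$ on $\mathcal S(t_0)$. ∎

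**Lemma 6.** *If $t$ is large and (N) holds on $[t/2,t]$, then $b_a(t)\le h$ for all $a$. Moreover, $I_a(t)$ equals the average of $u$ over the plays of $a$, plus $(1+o(1))b_a(t)$.*

*Proof.* The second claim follows from (N). Some price is played at least $t/(4K)$ times in $[t/2,t)$. At its last play $s$, its index is at most $\max u+o(1)$. Hence $(1-o(1))b_a(s)\le I_a(s)\le\max u+o(1)$ for every $a$. Finally $b_a(t)\le(1+o(1))b_a(s)$ and $\max u<h$. ∎

We compare an index with a level $q$ through
$$Y_a(t;q):=N_a(t)\,(I_a(t)-q)=\sum_{s<t:\,A_s=a}(u_s+Z_s-q)+\sqrt{cL_tN_a(t)},\tag{3}$$
where $u_s$ is the seller's mean profit in round $s$. The following consequences of (3) and Lemma 6 are used throughout.

– The last term of (3) is nondecreasing. It grows by at most $b_a/2$ per play of $a$, plus $o(1)$ per round. Over $\ell$ rounds ending at $t$, it grows by at most $\sqrt{cL_t\ell}+o(\ell)$.

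– The index of a price not played in round $t$ does not decrease, and increases by at most $h/(tL_t)$. Hence a seller's *second-largest* index increases by at most $h/(tL_t)$ in every round.

– For fixed $\gamma>0$, a price $a$ with $I_a(t)\ge\pi_a+\gamma$ has $N_a(t)\le CL_t$.

## B Regular rounds: proofs

Assume (1) and (2), and set $\eta=(R-f)/2$ and $\kappa=\eta/(2h)$. Prices below $F$ are called *low*. Let $n_{ab}(t)$ count the rounds before $t$ in which seller 1 plays $a$ and seller 2 plays $b$. Let $d(t)$ count the clashes before $t$, and let
$$D(t)=\sum_{s<t:\,A_s=F}(f-u_s)\le f\,d(t)$$
be a seller's loss from clashes. The invariant we maintain is
$$D^i(t)\le(1-\kappa)\sqrt{cL_tN^i_F(t)}\quad(i=1,2),\qquad d(t)\le\sqrt t\,L_t^{1/3}.\tag{V}$$
A round $t\ge t_0$ is *regular* if $\mathcal S(t_0)$ holds and (N) and (V) hold throughout $[\sqrt{t_0},t]$. Only a clash can break (V).

**Lemma 7.** *The event $\mathcal S(t_0)$ has positive probability. On it, $t_0$ is regular, $I_H(t_0)\ge R$, and $N_a(t_0)\le CL_{t_0}$ for $a\ne H$.*

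*Proof.* Give both sellers the same noise vector $z\in(-1/t_0,1/t_0)^{t_0}$. For almost every $z$, no two indices of a seller coincide in rounds $K+1,\dots,t_0$, because each coincidence is a nontrivial affine condition. The sellers then play identically. Their prices are unchanged on a neighbourhood of $(z,z)$, which has positive probability.

On $\mathcal S(t_0)$, price $a$ always has mean profit $\pi_a/2$, and $I_H(t)\ge R$ once $cL_t\ge1$. Considering the last play of $a\ne H$ gives, for $t\le t_0$,
$$(R-\pi_a/2)N_a(t)\le\sqrt{cL_tN_a(t)}+C.$$
Thus $N_a(t)\le CL_t$ and $d(t)\le CL_t$. Also $D=fN_F/2\le\frac f{h-f}\sqrt{cL_tN_F}+C$, and $\frac f{h-f}<1-\kappa$. ∎

**Lemma 8.** *Let $t$ be regular. For each seller the following hold.*

*(a) On $[\sqrt{t_0},t]$ we have $f+\frac\kappa2b_F\le I_F\le f+2b_F$. Low prices have been played at most $CL_t$ times.*

*(b) For all $a$ and $s\le t$, $\sum_{r<s:A_r=a}(u_r-f)\ge-o(t)$. Also $n_{HH}(s)\ge\theta s-o(t)$.*

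*(c) $N_M(t)\le(\nu+o(1))N_H(t)$, where $\nu=\frac{m(R-f)}{f(2f-m)}$.*

*(d) The second-largest index at $t$ is at most $I_H(t)+o(1)\le R+o(1)$.*

*Proof.* (a) Apply (N) and (V) to $Y_F(\cdot\,;f)=\sqrt{cLN_F}-D+\xi_F$. It follows that every price played has index at least $f$. With Lemma 7, this bounds the plays of low prices.

(b) If the last play of $a$ before $s$ precedes $\sqrt{t_0}$, the first claim is trivial. Otherwise $Y_a(\cdot\,;f)\ge0$ at that play, and the noise and bonus terms of (3) are $o(t)$. Now sum over prices and sellers. The total mean profit is $h$ in an $(H,H)$ round and at most $m$ otherwise, so $hn_{HH}+m(s-n_{HH})\ge2fs-o(t)$.

(c) Consider seller 1. Part (b), for seller 2's price $H$ and seller 1's price $M$, gives
$$fn_{MH}\le(R-f)n_{HH}+o(t),\qquad(f-\tfrac m2)(N^1_M-n_{MH})\le(m-f)n_{MH}+o(t).$$
Hence $N^1_M\le\frac m{2f-m}n_{MH}+o(t)\le\nu n_{HH}+o(t)$.

(d) By (b), $N_H(t)\ge\theta t/2$. So $I_H(t)\le R+o(1)$, and the last play $r<t$ of $H$ satisfies $r\ge\theta t/2$. The second-largest index at $r$ is at most $I_H(r)\le I_H(t)+CL_t/t$. It has grown by at most $C/L_t$ since then. ∎

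The next lemma says that a seller who uses $F$ heavily keeps the index of $H$ aligned with it.

**Lemma 9.** *Fix $\gamma>0$. If $t$ is regular and $N_F(t)\ge\gamma t$, then $I_H(t)\ge I_F(t)-C_\gamma(\log L_t)/\sqrt t$.*

*Proof.* Let $r\ge\theta t/2$ be the last play of $H$ before $t$. Then $I_H(t)\ge I_F(r)-CL_t/t$. If $N_F(r)\le\kappa^2\gamma t/32$, Lemma 8(a) gives $I_F(r)\ge I_F(t)$.

Otherwise let $g(N)=\sqrt{cL_t/N}-D(r)/N$. Since $D(r)=o(\sqrt{tL_t})$, the function $g$ decreases on $N\ge N_F(r)$. Up to errors $C_\gamma(\log L_t)/\sqrt t$, we have $I_F(r)=f+g(N_F(r))$ and $I_F(t)\le f+g(N_F(t))$. ∎

**Lemma 10.** *There is $C_1\ge1$ with the following property. If $t$ is regular, $A^1_t\ne M$ and $I^1_H(t)\ge R-\gamma$ with $\gamma>0$, then*
$$R-I^2_H(t)\le C_1\big(\gamma+N^2_F(t)/t\big)+o(1).$$

*Proof.* We have $R-I^i_H=R(N^i_H-n_{HH})/N^i_H+o(1)$. Hence
$$n_{HM}\le N^1_H-n_{HH}\le\gamma t/R+o(t).\tag{4}$$
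Lemma 8(b) for seller 2's price $M$ then gives $n_{MM}\le C\gamma t+o(t)$. Lemma 8(d) gives $I^1_M(t)\le R+o(1)$, so
$$(m-R)n_{MH}\le R(n_{MM}+n_{MF})+o(t)\le C\gamma t+RN^2_F+o(t).$$

Next, let $s$ be seller 1's last play of $F$ before $t$. Either $N^1_F(t)=o(t)$, or $I^1_H(s)\le I^1_F(s)\le R-\eta$. In the second case, Lemma 8(b) and (4) give
$$\eta\theta s-o(t)\le\eta N^1_H(s)\le R\big(N^1_H(s)-n_{HH}(s)\big)+o(t)\le\gamma t+o(t).$$
In both cases $n_{FH}(t)\le C\gamma t+o(t)$. To conclude, use $N^2_H-n_{HH}=n_{MH}+n_{FH}+o(t)$ and $N^2_H\ge\theta t/2$. ∎

Set $\varepsilon_1=\eta/(2C_1)$ and $\varepsilon=\varepsilon_1/(8C_1)$. A seller is *high* if $I_H\ge R-\varepsilon_1$, which implies $I_H\ge f+\eta$.

**Lemma 11.** *Up to a regular round $t$, a seller plays a price at most $F$ while high in at most $CL_t$ rounds. If some seller is high at $t$, the first part of (V) holds at $t+1$.*

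*Proof.* A price played by a high seller has index at least $f+\eta$. This gives the first claim.

For the second claim, we may assume that $t$ is a clash and that seller 1 is high. Consider a seller playing $F$. If its index is at least $f+\eta$, then (3) and $b_F\le h$ give
$$D(t)\le\sqrt{cL_tN_F}-\eta N_F+|\xi_F|\le(1-2\kappa+o(1))\sqrt{cL_tN_F}.$$
This leaves room for a further loss of $f$. Otherwise it is seller 2, and $I^2_H<R-\eta$. Lemma 10 then gives $N^2_F\ge t/C$, so $D^2(t+1)\le f(d(t)+1)=o\big(\sqrt{L_tN^2_F}\big)$. ∎

## C Crises: proofs

Let $\zeta$ be the first round after $t_0$ that is not regular. A *crisis* starts at a stopping time $\tau\in(t_0,\zeta)$ such that
$$\max_iI^i_H(\tau)<R-\varepsilon\le\max_iI^i_H(\tau-1).$$
Fix a crisis and put
$$L=\log\tau,\qquad w=\lceil L^4\rceil,\qquad\Lambda=e^{L^{3/4}},\qquad W=\lceil\sqrt\tau\,L^{1/4}\rceil.$$
Note that $\Lambda=\tau^{o(1)}$. An event is *likely* if its probability given the history before $\tau$ is at least $1-L^{-2}$. We use two patterns of play, both starting in $[\tau,3\tau/\theta]$.

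– A *truce* is a block of $w$ consecutive $(H,H)$ rounds.

– A *raid by $j$* is a block of $w$ consecutive plays of $M$ by seller $j$, in whose first round the other seller is high and plays $H$.

Let $T$ be the round just after the first truce, and $T_j$ the round just after the first raid by $j$. Every statement below also holds with the sellers exchanged.

**Lemma 12.** *A regular $(H,H)$ round in $[\tau,3\tau/\theta]$ starts a truce with conditional probability at least $1/C$. After a truce, all regular rounds up to $\lceil\tau L\rceil$ are $(H,H)$.*

*Proof.* Let $s$ be the starting round, and $q$ a seller's second-largest index at $s$. By Lemma 8(d) at $\tau$, we have $q\le R-\varepsilon/2$.

Suppose that all rounds of $[s,t)$ are $(H,H)$, where $t\le\lceil\tau L\rceil$. Put $\ell=t-s$, and let $V_\ell$ be the seller's noise sum over these rounds. Then $Y_H(t;q)\ge\varepsilon\ell/2+V_\ell$. The other indices are at most $q+C\log(t/s)/L$, and $t\log(t/s)\le\ell(1+\log(t/s))=o(\ell L)$. So the seller plays $H$ at $t$ if $V_\ell\ge-\varepsilon\ell/4$.

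With probability at least $1/C$, this inequality holds for both sellers and all $\ell\ge1$. For $\ell\ge w$ it follows from (N). ∎

**Lemma 13.** *A regular $(H,M)$ round in $[\tau,3\tau/\theta]$ at which seller 1 is high starts a raid with conditional probability at least $1/C$. There is a constant $\delta\in(0,\varepsilon]$ such that, if after a raid seller 2 first leaves $M$ at a regular round $t\le3\tau/\theta$, then $N^1_F(t)\ge\delta\tau$.*

*Proof.* Let $s$ be the starting round and $q=I^1_H(s)$. Suppose that seller 2 plays $M$ throughout $[s,t)$, with noise sum $V_\ell$, where $\ell=t-s$. Let $x$, $y$ and $z$ count seller 1's plays there of $H$, of $M$ and of the other prices. Let $E$ bound the absolute partial sums of its noises at $H$ and at $M$ since $s$, as well as the increase of $\sqrt{cL_tN^1_M(t)}$.

Suppose $y\ge1$. Let $r$ be seller 1's last play of $M$ in $[s,t)$, and put $v=I^1_M(r)\ge I^1_H(r)$. In both applications below, $v\ge f$. By (3),
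$$q-v\le\frac{qx+E}{N^1_H(s)},\qquad0=Y^1_M(r;v)\le N^1_M(s)(q-v)-(y-1)(f-\tfrac m2)+2E.$$
Lemma 8(c) therefore yields
$$(f-\tfrac m2)\,y\le(\nu R+o(1))\,x+C(E+1).\tag{5}$$

Let $q'\le R+o(1)$ be seller 2's second-largest index at $s$. Then
$$Y^2_M(t;q')\ge(m-R)x-(R-\tfrac m2)y-Rz+V_\ell-o(\ell),$$
and seller 2 stays at $M$ if this exceeds $C\ell/L$. Condition (2) says exactly that $m-R>(R-\frac m2)\nu R/(f-\frac m2)$. Also $\ell\le C(x+z+E+1)$ by (5). Hence there is a constant $C_2$ such that seller 2 plays $M$ at $t$ whenever
$$V_\ell+\ell/C_2>C_2(z+E+1).\tag{6}$$
If $y\le1$, we may take $E=0$ in (5) and (6).

*The first $w$ rounds.* Call a price $a$ *small* if $N^1_a(s)<L^2$. Impose three requirements.

– Seller 1's next noise at each small price is at most $-2h-2$.

– At $H$, and at $M$ if it is not small, the sum of its next $n$ noises has absolute value at most $C_3+n/(4C_2^2)$, for all $n$.

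– $V_\ell\ge C_2(K+C_3+2)-\ell/(2C_2)$ for all $\ell\ge1$.

They concern independent variables. For $C_3$ large, their joint probability is at least $1/C$.

Under them, $I^1_H\ge q-Cw/\tau>f$ for $w$ rounds. Once played, a small price has $Y_a(\cdot\,;q)\le-1$, so its index is at most $q-1/(2L^2)$. It is therefore played at most once. A price at most $F$ that is not small has index at most $f+o(1)$ and is not played. Thus $z\le K$, and either $y\le1$ or $E\le C_3+\ell/(4C_2^2)+o(\ell)$. By induction, (6) holds for all $\ell\le w$.

*Later rounds.* For $\ell\ge w$ and $t$ regular, we have $v\ge f$ by Lemma 8(a), and $E+|V_\ell|=o(\ell)$ by (N). So seller 2 can leave only when $z\ge\ell/C$. For a large enough constant $C'$ and $\ell\le\tau/C'$, we have $I^1_H\ge f+\eta/2$ and hence $z\le CL=o(\ell)$. At departure, therefore, $z\ge\tau/C$. All but $CL$ of these plays are at $F$. ∎

A seller is *close to $b$* if $N_a(I_a-I_b)\le L^{1/3}$ for all $a$. In particular, a seller is close to the price it plays. A regular round in $[\tau,2\tau/\theta]$ is a *truce chance* if both sellers are close to $H$. It is a *raid chance for 2* if seller 1 is high and close to $H$, and seller 2 plays $M$.

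**Lemma 14.** *It is likely that at most $\Lambda$ truce chances precede $T\wedge\zeta$ and that, for each $j$, at most $\Lambda$ raid chances for $j$ precede $T_j\wedge\zeta$. On this event, $T\wedge\zeta\le2\tau/\theta$.*

*Proof.* At a chance $s$, each seller is close to a target $b\in\{H,M\}$. For $K$ rounds, require its noise to lie in $[2L^{1/3},3L^{1/3}]$ when it plays $b$, and in $[-3L^{1/3},-2L^{1/3}]$ otherwise. This has probability at least $e^{-CL^{2/3}}$.

By (3), any other price, once played, has index below $I_b(s)$ for the remaining rounds. Each play of $b$ raises $I_b$ by at least $1/t$, more than any other index rises. So both sellers play their targets at round $s+K$. By Lemmas 12 and 13, with probability at least $e^{-CL^{2/3}}$ the relevant time $T\wedge\zeta$ or $T_j\wedge\zeta$ is at most $s+K+w$.

Apply this to chances spaced at least $K+w$ rounds apart. Each count exceeds $\Lambda$ with probability at most $(1-e^{-CL^{2/3}})^{\Lambda/(K+w)-1}\le L^{-4}$.

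Finally, every $(H,H)$ round considered is a truce chance. If $T\wedge\zeta>2\tau/\theta$, then $n_{HH}(\lfloor2\tau/\theta\rfloor)\le\tau+\Lambda$, contradicting Lemma 8(b). ∎

The next two lemmas show that there are many chances.

**Lemma 15.** *Let $s_0\ge\tau$ be a stopping time with $I^1_H(s_0)\ge R-\varepsilon_1/2$. Let $s_1$ be the first later round with $I^1_H(s_1)<I^1_H(s_0)-\varepsilon$. It is likely that $s_1\ge T\wedge T_2\wedge\zeta$.*

*Proof.* Work on the event of Lemma 14, and suppose that $s_1<T\wedge T_2\wedge\zeta$. Seller 1 is high on $[s_0,s_1)$. By (3), it plays $H$ at least $\tau/C$ times there. At most $2\Lambda+CL$ of these plays meet $H$, $M$ or a low price. So there are at least $\tau/C$ rounds $(H,F)$. Let $r_1$ be the median one and $r_2$ the last one. From $r_1$ on, $N^2_F\ge\tau/C$.

*Step 1: seller 2 plays $H$ often.* Between $r_1$ and $r_2$, the count $N^2_F$ grows by a factor at least $1+1/C$. By (V), $I^2_F=f+(1+o(1))b_F$ there, so $I^2_F$ falls by at least $\sqrt{L/\tau}/C$. Lemma 9 at $r_1$, together with $I^2_H(r_2)\le I^2_F(r_2)$, gives the same bound for the fall of $I^2_H$. One play lowers $I^2_H$ by at most $CL/\tau$. Hence seller 2 plays $H$ at least $\sqrt\tau/L$ times in $[r_1,r_2]$.

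*Step 2: consecutive $(H,F)$ rounds $r<r'$ in $[r_1,r_2]$ satisfy $r'-r\le\Lambda^2$.* Suppose that $\ell=r'-r>\Lambda^2$. Seller 1 plays $M$ in all but $C\Lambda$ rounds of $[r,r')$. Let $x$ be the number of $(M,H)$ rounds there.

Put $q=I^2_F(r)=f+o(1)$. There are at most $CL$ clashes in $[r,r')$, so $I^2_F\ge q-o(\ell)/\tau$ throughout. At seller 2's last play of $H$ in this interval, if there is one, we get
$$-o(\ell)\le Y^2_H(\cdot\,;q)\le-fx+o(\ell).$$
Thus $x=o(\ell)$.

Now put $q=I^1_H(r)$. At seller 1's last play of $M$ in the interval, $Y^1_M(\cdot\,;q)\le-(f-\frac m2)\ell+o(\ell)$. So $I^1_M\le q-\ell/(C\tau)$ in that round. But $I^1_H\ge q-C\Lambda L/\tau$, which is larger. This is a contradiction.

*Step 3: trials.* Starting from $s_0$, define successive trials. A trial starts at the next $(H,F)$ round $r$. It ends at the first $\rho>r$ at which seller 2 leaves $F$ or seller 1 plays a price at most $F$. It is *void* unless both prices at $\rho$ lie in $\{H,M\}$.

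By Steps 1 and 2, at least $\sqrt\tau/(L\Lambda^2)\ge n:=\lceil\tau^{1/3}\rceil$ trials end before $s_1$. At most $CL$ of them are void. Call a trial *bad* if it ends before $s_1\wedge\zeta\wedge(2\tau/\theta)$, is not void, and seller 1 is not close to $H$ at its end.

In a bad trial, seller 1 plays $M$ at $\rho$. Let $r'\in[r,\rho)$ be its last play of $H$, and put $q=I^1_H(r')$. Its plays of $M$ in $(r',\rho)$ have mean profit zero. Moreover $b_M(r')\le(1+o(1))I^1_M(r')\le q+o(1)$, so each of these plays adds at most $q/2+o(1)$ to the last term of (3). Hence, at round $\rho$,
$$N^1_M(I^1_M-I^1_H)\le G(\rho):=\max_{r\le r'<\rho}\Big[\sum_{r'<t<\rho}(Z^1_t-f/3)+C(1+|Z^1_{r'}|)\Big].$$
Any other price $a$ with $I^1_a>I^1_H$ has $N^1_a\le CL\le CN^1_M$ and $I^1_a\le I^1_M$. So a bad trial has $G(\rho)>L^{1/4}$.

Let $\rho^*$ be the round at which seller 2 would leave $F$ if its mean profit were $f$ from round $r$ on. Given the history before $r$, this time depends only on seller 2's noises, and so is independent of seller 1's. In a non-void trial, $\rho=\rho^*$. Conditioning on $\rho^*$ and summing Chernoff bounds over $r'$ shows that a trial is bad with probability at most $Ce^{-L^{1/4}/C}$.

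By Markov's inequality, outside an event of probability $Ce^{-L^{1/4}/C}$, fewer than $n/2$ of the first $n$ trials are bad. Then at least $n/3>2\Lambda$ trials end in a truce chance or a raid chance for 2. This contradicts Lemma 14. ∎

**Lemma 16.** *Let $r_0$ be the first $(F,F)$ round from $\tau$ on at which $N^1_F,N^2_F\ge\delta\tau$. It is likely that $T\wedge\zeta\le r_0+W$.*

*Proof.* Work on the event of Lemma 14, and suppose that $J=[r_0,r_0+W]$ precedes $T\wedge\zeta$. Call a round *exceptional* if it is $(H,H)$ or if a seller plays a price with $N_a<L^2$. There are at most $2\Lambda$ exceptional rounds in $J$.

For $r<s$ in $J$, let $k(r,s)$ count the $(F,F)$ rounds in $[r,s)$. Let $E(r,s)$ be the sum of $1$, the number of exceptional rounds in $[r,s)$, and the largest absolute noise sum of one seller at one price over a subinterval of $[r,s)$.

*Step 1: $(F,F)$ rounds are dense.* We claim that, if $r$ is an $(F,F)$ round,
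$$k(r,s)\ge(s-r)/C-CE(r,s).\tag{7}$$
Write $\ell=s-r$, $E=E(r,s)$ and $q_i=I^i_F(r)\in[f,f+o(1)]$. Summing (3) over sellers and prices gives
$$\sum_{i,a}\big[Y^i_a(s;q_i)-Y^i_a(r;q_i)\big]\le-(2f-m-o(1))\ell+CE.$$
So some term is at most $-\ell/C+CE$. We may assume that $\ell/E$ exceeds a large constant, since otherwise (7) is trivial. The corresponding price $a$ was then played in $[r,s)$.

Since $Y^i_a(r;q_i)\le0$, at the last such play $r'$ we have $Y^i_a(r';q_i)\le-\ell/C+CE$. As $I^i_F(r')\le I^i_a(r')$ and $N^i_F\ge\delta\tau$, a bound of the same form holds for $Y^i_F(r';q_i)$. On the other hand, (3) gives $Y^i_F(r';q_i)\ge-\frac f2k(r,s)-CE-o(\ell)$. This proves (7).

*Step 2: the time since the last play of $H$.* Suppose that a seller plays $F$ at $s\in J$, and last played $H$ at $r'\in J$. Put $q=I_F(r')\ge f$ and $E=E(r',s)$. Then
$$I_F(s)\ge I_H(s)\ge q-CE/\tau,\qquad Y_F(s;q)\le-\tfrac f2k(r',s)+E+o(s-r').$$
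Therefore
$$k(r',s)+\tau\big(I_F(s)-I_H(s)\big)\le CE(r',s)+o(s-r').\tag{8}$$

*Step 3: both sellers play $H$ early in $J$.* By (N), $E(r_0,r_0+W)=o(W)$. Let $s_*$ be the last $(F,F)$ round in the first half of $J$. By (7), $k(r_0,s_*)\ge W/C$. For each seller, (3) and Lemma 9 give
$$I_H(s_*)\le I_F(s_*)\le I_F(r_0)-W/(C\tau)<I_H(r_0).$$
So each seller has played $H$ in $(r_0,s_*)$. By (7) again, $J$ contains at least $W/C$ rounds $(F,F)$ after $s_*$.

*Step 4: most of these rounds are chances.* Fix a constant $\alpha>0$ that is small relative to the constants in (7) and (8). Call $s\in J$ *quiet* if $E(r,s)\le L^{1/4}+\alpha(s-r)$ for all $r\in[r_0,s)$.

The exceptional rounds in $[r,s)$ can number more than $\alpha(s-r)/2$ only if $s$ lies within $4\Lambda/\alpha$ rounds after one of them. This concerns at most $C\Lambda^2$ values of $s$. For fixed $r<s$, the maximal inequality for sub-Gaussian martingales shows that the noise term of $E(r,s)$ exceeds $L^{1/4}-1+\alpha(s-r)/2$ with probability at most $Ce^{-(L^{1/4}+s-r)/C}$. Sum over $r$ and apply Markov's inequality. Outside an event of probability $CLe^{-L^{1/4}/C}$, at most $W/L+C\Lambda^2$ rounds of $J$ are not quiet.

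Let $s>s_*$ be a quiet $(F,F)$ round. For either seller, let $r'$ be its last play of $H$, and let $r$ be the last $(F,F)$ round before $r'$. Then $k(r,s)=1+k(r',s)$, so (7) and (8) give
$$s-r\le CE(r,s)\le CL^{1/4}+C\alpha(s-r).$$
Hence $s-r\le CL^{1/4}$, and (8) gives $I_F(s)-I_H(s)\le CL^{1/4}/\tau$. Since $F$ has the largest index, the seller is close to $H$.

We have found at least $W/C>\Lambda$ truce chances. This contradicts Lemma 14. ∎

## D Main results: proofs

**Proof of Theorem 3.** Condition on $\mathcal S(t_0)$. Let $\tau_1$ be the first round after $t_0$ with $\max_iI^i_H<R-\varepsilon$. Let $\tau_{k+1}$ be the first such round from $\lceil\tau_k\log\tau_k\rceil$ on. We consider only those $\tau_k$ that precede $\zeta$.

*One crisis.* Suppose that a crisis starts at $\tau$. Work on the likely events of Lemmas 14 and 16 and of the two applications of Lemma 15 below. We claim that at every clash in $[\tau,T\wedge\zeta)$,
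$$\text{some seller is high}\qquad\text{or}\qquad N^1_F,N^2_F\ge\delta\tau.\tag{9}$$

Label the sellers so that $I^1_H(\tau)\ge R-\varepsilon-o(1)$. By Lemma 15, $I^1_H\ge R-2\varepsilon-o(1)$ before $T\wedge T_2\wedge\zeta$. So seller 1 is high, and we are done unless $T_2<T\wedge\zeta$.

In that case, let $s_0$ be the round at which seller 2 leaves $M$ after its raid. There is no clash while seller 2 plays $M$, so we may assume that $s_0<T\wedge\zeta$. Lemma 13 gives $N^1_F(s_0)\ge\delta\tau$. If also $N^2_F(s_0)\ge\delta\tau$, then (9) holds from $s_0$ on.

Suppose instead that $N^2_F(s_0)<\delta\tau\le\varepsilon\tau$. Lemma 10, applied at the first round of the raid, gives
$$I^2_H\ge R-3C_1\varepsilon-o(1)\ge R-\varepsilon_1/2.$$
This still holds at $s_0$, because seller 2 has not played $H$ since. Seller 1 has not yet raided. Indeed, its run at $M$ would have ended by the start of seller 2's raid, and Lemma 13 would give $N^2_F\ge\delta\tau$.

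By Lemma 15 with the sellers exchanged, seller 2 is high on $[s_0,T\wedge T_1\wedge\zeta)$. If seller 1 then raids, there is no clash until it leaves $M$, and from then on $N^2_F\ge\delta\tau$. This proves (9).

By Lemmas 14 and 12, all regular rounds from $2\tau/\theta$ to $\lceil\tau L\rceil$ are $(H,H)$. If $\lceil\tau L\rceil$ is regular, both indices of $H$ equal $R-o(1)$ there. The next $\tau_k$ is therefore again the start of a crisis.

*All crises.* We have $\tau_k\ge2^{k-1}t_0$. By Lemma 5, the probability that (N) or one of the likely events ever fails is at most
$$o(1)+4\sum_{k\ge0}(\log t_0+k\log2)^{-2}=o(1).$$

Suppose that none fails and that $\zeta<\infty$. Then (V) fails at $\zeta$, so $\zeta-1$ is a clash. Every clash in $[t_0,\zeta)$ either has a high seller, or occurs during a crisis and satisfies the second alternative of (9).

By Lemmas 7, 8(a) and 11, at most $CL_\zeta$ clashes precede $t_0$, involve a low price, or have a high seller. By Lemma 16, each crisis contributes at most $W+1$ others. Hence
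$$d(\zeta)\le CL_\zeta+C\sum_{\tau_k<\zeta}\sqrt{\tau_k}\,L_\zeta^{1/4}\le C\sqrt\zeta\,L_\zeta^{1/4}\le\sqrt\zeta\,L_\zeta^{1/3}.$$
If a seller is high at $\zeta-1$, the first part of (V) holds at $\zeta$ by Lemma 11. Otherwise $N^i_F\ge\zeta/C$ for both sellers, and $D^i(\zeta)\le fd(\zeta)=o\big(\sqrt{L_\zeta N^i_F}\big)$. So (V) holds at $\zeta$, a contradiction.

Thus, with conditional probability $1-o(1)$, every round after $t_0$ is regular. On this event the error terms of Lemma 8(b) are $O(\sqrt{t_0}+\sqrt{t\log t})$, and the noise sums are $O(\sqrt t\log\log t)$. Lemma 8(b) gives both inequalities of the theorem, and Lemma 7 gives positive probability. ∎

**Proof of Proposition 1.** Let $a\ge2$ be the highest remaining price. Consider the mixture that plays $a-1$ with probability $1-\gamma$ and $1$ with probability $\gamma$. For small $\gamma>0$, it earns more than $\pi_a/2$ against $a$. Against every lower price it earns a positive amount, whereas $a$ earns zero. So $a$ is strictly dominated. ∎

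**Proof of Proposition 2.** By Lemmas 5 and 6, almost surely the indices are eventually bounded by $C$ and every price is played infinitely often. By (3), a noise larger than a constant then makes a seller repeat its price.

Given the history before round $t$, the two prices of round $t+1$ are independent. If the sellers agree at a large round $t$, the conditional probability that they disagree at $t+1$ is therefore at least $1/C$ times the conditional probability that seller 2 switches.

We use Lévy's Borel–Cantelli lemma [9]: almost surely, adapted events occur infinitely often if and only if their conditional probabilities have infinite sum. Seller 2 switches infinitely often. So on the event that the sellers eventually always agree, the conditional probabilities of disagreement have infinite sum. That event is therefore null. ∎

**Proof of Corollary 4.** Take $f=1$, $m=3/2$ and $h=2+x$. Give the low prices the profits $(2/3)^k$ for $k=1,\dots,K-3$. For small $x>0$, conditions (1) and (2) and the hypothesis of Proposition 1 hold. As $x\to0$, both $f/R$ and $\theta$ tend to $1$. As $K\to\infty$, the equilibrium profit tends to $0$. Apply Theorem 3. ∎
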